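# Lifted rank-one convexification for ill-conditioned sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection predicts well however correlated the predictors are, but it is NP-hard, and the guarantees for its usual convex substitutes depend on the conditioning of the design. We show that a lifting of the rank-one convexification of Atamtürk and Gómez removes this dependence for a large class of models. Suppose that $p$ Gaussian predictors are driven by $h$ arbitrary latent factors and by any number of further factors, each affecting at most $r$ predictors. The covariance is unknown and may have $\Omega(p)$ arbitrarily small eigenvalues. With $K=(15r^5k)^r$, the lifted relaxation learns every $k$-sparse regression from $O(K^2(h+\log p))$ observations, with prediction error $O(\sigma^2K(h+\log p)/n)$. It needs no ridge term, and the estimator is computed in polynomial time with an exponent independent of $r$. We also show that, on designs with $r$ nonzeros per row, $k^{\Theta(r/\log r)}\log p$ observations are sufficient, and in the worst case necessary, for the lifted hierarchy to have a small optimality gap. The lower bound holds even for the sum-of-squares hierarchy up to level $k^{1/4}$.

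## 1. Introduction

For a model matrix $X\in\mathbb R^{n\times p}$, a response $y\in\mathbb R^n$ and an integer $k\ge2$, the best subset selection problem is

$$\nu^*=\min\{\|y-X\beta\|^2:\ \|\beta\|_0\le k\}.\tag{1}$$

If $y=X\beta^*+\varepsilon$ with $\|\beta^*\|_0\le k$ and $\varepsilon\sim N(0,\sigma^2I)$, then a solution of (1) has prediction error $O(\sigma^2k\log p/n)$ for every $X$ [17]. This paper asks when a tractable relaxation of (1) shares this indifference to correlation.

### Rank-one convexification

The perspective relaxation strengthens only a diagonal matrix extracted from $X^\top X$ [8], so it is weak when predictors are nearly dependent. Atamtürk and Gómez [1] address this with the convex hull of a rank-one quadratic with indicators. Without ridge or $\ell_1$ terms, their relaxation $\mathrm{sdp}_r$ is

$$\begin{aligned}\min\ \ &y^\top y-2y^\top X\beta+\langle X^\top X,B\rangle\\ \text{s.t.}\ \ &z\in[0,1]^p,\quad \textstyle\sum_j z_j\le k,\quad B\succeq\beta\beta^\top,\\ &(a^\top\beta)^2\le \Big(\sum_{j\in\operatorname{supp}a}z_j\Big)\,a^\top Ba\quad\text{whenever }\|a\|_0\le r.\end{aligned}\tag{2}$$

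They report small gaps on ill-conditioned data and good predictions in simulations, but prove no statistical guarantee. They also observe gaps of 100% for small $r$ when $n<p$ and there is no ridge term. Later work describes the full convex hull [20] and imposes the cardinality constraint directly on the moment matrix [5, 11].

### Estimation with correlated predictors

Under complexity assumptions, efficient algorithms with sparse output must pay for ill-conditioning [16, 21]. Least squares with a separable penalty can have poor local minima already on block-diagonal designs with $2\times2$ blocks [22].

Positive results allow dense output and assume some structure. Kelner, Koehler, Meka and Rohatgi treat precision matrices of low treewidth [12], covariances with few outlying eigenvalues [13, 14], and diagonal plus low-rank covariances [14]. There is evidence that about $k^2$ observations are needed even with one outlying eigenvalue [3, 14]. Chandrasekaran, Meka and Stavropoulos [4] allow arbitrary designs, but require the support of $\beta^*$ to be random.

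### Contributions

We consider the following class of matrices.

**Definition.** A positive semidefinite matrix $Q$ belongs to $\mathcal W(r,h,\kappa)$ if
$$F^\top F\preceq Q\preceq\kappa F^\top F\quad\text{for some }F=A+L,$$
where each row of $A$ has at most $r$ nonzeros and $\operatorname{rank}L\le h$.

Nothing is assumed about the number of rows of $F$, the size of its entries, or the number of nonzeros in a column. The class $\mathcal W(r,0,1)$ consists of the matrices of factor width at most $r$ [2]. It includes every covariance of bandwidth $r-1$ in an unknown ordering, and the Gram matrix of any $r$ categorical variables. The term $L$ adds or removes $h$ dense directions. These matrices may have $\Omega(p)$ overlapping near-dependencies, of any length and at any scale.

We lift (2) by replacing each scalar $z_j$ with a matrix. The main result, Theorem 4, concerns Gaussian rows with an unknown covariance $\Sigma\in\mathcal W(r,h,\kappa)$. With $K=(15r^5k)^r$, the lifted relaxation satisfies

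$$\|\hat\beta-\beta^*\|_\Sigma^2=O\Big(\frac{\kappa\sigma^2K(h+\log p)}{n}\Big)\quad\text{once}\quad n\gtrsim\kappa^2K^2(h+\log p).$$

The support of $\beta^*$ is arbitrary. The relaxation uses only $X,y,k,r$ and never estimates $F$. Although it has $p^{O(r)}$ constraints, a point with this guarantee can be found in time polynomial in $n$ and $p$, with an exponent independent of $r$ (Theorem 1).

We know of no earlier polynomial-time method that needs only $\mathrm{poly}(k,\log p)$ observations for all covariances of factor width three. Even the case $r=1$ gives an improvement. For $h$ outlying eigenvalues and bounded $\kappa$, the method of [14] uses $(k^4+k^2h)\log p$ observations, and the same factor appears in its error. Ours uses $k^2(h+\log p)$ observations, with the factor $k(h+\log p)$ in the error.

We also determine how the exponent of $k$ must grow for the optimality gap to be small on fixed designs with $r$ nonzeros per row. The answer is $\Theta(r/\log r)$, both for our hierarchy and for sum-of-squares (Theorems 5 and 6).

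Several tools are borrowed. Multiplying constraints by nonnegative polynomials goes back to Sherali and Adams [19] and Lasserre [15]. For $r=1$, our constraints imply the inequality $\sum_{ij}|B_{ij}|\le k\operatorname{tr}B$ of [6]. The iterated counting of heavy variables resembles the peeling procedure of [13], which acts on a known covariance, whereas ours acts on a feasible point of the relaxation. The lower bound uses expansion of a random system, as in [9].

### Outline

In §2 we give the relaxation and the algorithm. In §3 we decompose matrices in $\mathcal W(r,h,\kappa)$ into blocks with bounded overlap. In §4 we derive the statistical guarantees, and in §5 we study the exponent of $k$. We conclude in §6.

### Notation

Let $P=\{1,\dots,p\}$. Vectors in $\mathbb R^{p+1}$ are indexed by $\{0\}\cup P$, with unit vectors $e_0,\dots,e_p$. We write $\mathbb R^T$ for the subspace of vectors supported on $T$, and $a_T$ for the projection of $a$ onto it. We identify $\mathbb R^p$ with $\mathbb R^P$. We write $z(T)=\sum_{j\in T}z_j$, and likewise $Z(T)$.

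For $Y\succeq0$, let $\|a\|_Y^2=a^\top Ya$. For a matrix $F$, let $\|F\|_Y^2=\operatorname{tr}(FYF^\top)$, the sum of the squared $Y$-norms of its rows. A norm without subscript is the Euclidean or operator norm.

The letter $c$ denotes a large absolute constant that may change between occurrences. For $0<\delta<1$, put
$$K=(15r^5k)^r,\qquad \Lambda=h+\log(ep/\delta).$$

We use one probabilistic fact [7, Theorem II.13].

**(G)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times d$ standard Gaussian matrix with $d\le n$ are within $\sqrt d+t$ of $\sqrt n$.

The case $d=1$ bounds the norm of a Gaussian vector.

## 2. Convexification

### 2.1. The scalar inequalities in high dimension

We first show that (2) has to be strengthened.

**Proposition 1.** *If $n\le p/2$ and every $n$ columns of $X$ are linearly independent, then $\mathrm{sdp}_r$ has value zero for all $r$ and $y$.*

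*Proof.* Choose $\beta$ with $X\beta=y$. Set $z_j=2/p$ and $B=\beta\beta^\top+s\Pi$, where $\Pi$ projects onto $\ker X$ and $s>0$. The objective is zero. The inequalities for a support $T$ with $|T|\ge p/2$ hold because $z(T)\ge1$. If $|T|<p/2$, no nonzero vector in the row space of $X$ is supported on $T$, so $\Pi$ is positive definite on $\mathbb R^T$. Hence the remaining inequalities hold for large $s$. ∎

### 2.2. Extended SDP formulation

Let $Y=\begin{pmatrix}1&\beta^\top\\ \beta&B\end{pmatrix}$, and introduce symmetric matrices $Z_1,\dots,Z_p$ that stand for the products $z_jY$. The relaxation $\mathrm{lift}_r$ minimizes
$$f(Y)=y^\top y-2y^\top X\beta+\langle X^\top X,B\rangle$$
subject to the following constraints, for all nonempty $T,T'\subseteq P$ of size at most $r$:

$$Z_j\succeq0\quad(j\in P),\qquad Z(P)\preceq kY,\tag{3a}$$

$$|u^\top Ya|\le\|u\|_{Z(T)}\|a\|_Y\qquad(u\in\mathbb R^{p+1},\ a\in\mathbb R^T),\tag{3b}$$

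$$|a^\top Ya'|\le\|a\|_{Z(T')}\|a'\|_{Z(T)}\qquad(a\in\mathbb R^T,\ a'\in\mathbb R^{T'}).\tag{3c}$$

Note that (3a) implies $Y\succeq0$.

**Proposition 2.** *The problem $\mathrm{lift}_r$ is a semidefinite relaxation of (1) that is at least as strong as $\mathrm{sdp}_r$.*

*Proof.* Given (3a), constraint (3b) says that the quadratic form $\|u\|_{Z(T)}^2+2u^\top Ya+\|a\|_Y^2$ in $(u,a)$ is nonnegative. This is a linear matrix inequality, and so is (3c).

For a $k$-sparse $\beta$ with support indicator $z$, take $B=\beta\beta^\top$ and $Z_j=z_jY$. The constraints hold because $a\in\mathbb R^T$ and $a^\top\beta\ne0$ imply $z(T)\ge1$.

Finally, (3b) with $u=e_0$ shows that every feasible point satisfies (2) with $z_j=\min\{1,(Z_j)_{00}\}$. ∎

Let $\mathcal K_r(k)$ be the convex cone of all $(Y,Z)$ that satisfy (3a) and (3b), without the normalization $Y_{00}=1$.

### 2.3. Heavy variables and clusters

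Fix $(Y,Z)$ satisfying (3a). For a subspace $V\subseteq\mathbb R^{p+1}$ and $\theta>0$, the *heavy variables* of $V$ are
$$\Gamma_\theta(V)=\{j\in P:\ \|u\|_{Z_j}^2>\theta\|u\|_Y^2\text{ for some }u\in V\}.$$

**Lemma 1.** *We have $|\Gamma_\theta(V)|\le k\dim V/\theta$. If (3b) holds for $T$ and $T\cap\Gamma_\theta(V)=\emptyset$, then for all $u\in V$ and $a\in\mathbb R^T$,*
$$|u^\top Ya|\le\sqrt{\theta|T|}\,\|u\|_Y\|a\|_Y.$$
*If also $\theta|T|\le1/4$, then $\|u\|_Y^2+\|a\|_Y^2\le2\|u+a\|_Y^2$.*

*Proof.* By (3a), each $Z_j$ vanishes on $\ker Y$. Let $u_1,\dots,u_d$ be a $Y$-orthonormal basis of a complement of $V\cap\ker Y$ in $V$. If $j$ is heavy, then $\sum_i\|u_i\|_{Z_j}^2>\theta$. By (3a), these sums total at most $kd$ over all $j$. This proves the first claim.

The second claim follows from (3b) and $\|u\|_{Z(T)}^2\le\theta|T|\,\|u\|_Y^2$. The third follows by expanding $\|u+a\|_Y^2$. ∎

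Now take $\theta=1/(4r^3)$, and define the *clusters* of $(Y,Z)$ recursively. Every singleton in $P$ is a cluster. If $C$ and $C'$ are disjoint clusters with $|C|+|C'|\le r$, and
$$C'\cap\Gamma_\theta(\mathbb R^C)\ne\emptyset,\qquad C\cap\Gamma_\theta(\mathbb R^{C'})\neq\emptyset,$$
then $C\cup C'$ is a cluster.

**Lemma 2.** *Each $j\in P$ lies in at most $(4r^5k)^{r-1}$ clusters. If (3b) holds for every cluster, then each $T\subseteq P$ with $|T|\le r$ has a partition into clusters $C$ such that*
$$\sum_C\|a_C\|_Y^2\le2\|a\|_Y^2\qquad\text{for all }a\in\mathbb R^T.\tag{4}$$

*Proof.* Let $N_s$ be the largest number of clusters of size $s$ that contain a given variable $j$, so $N_1=1$. For $s\ge2$, such a cluster is a union $C\cup C'$ with $j\in C$, where $C'$ contains one of the at most $4r^3k|C|$ heavy variables of $\mathbb R^C$. Thus
$$N_s\le\sum_{i=1}^{s-1}4r^3ki\,N_iN_{s-i}.$$
Induction gives $N_s\le(2r^5k)^{s-1}$. Summing over $s\le r$ proves the first claim.

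For the second, start from the partition of $T$ into singletons, and merge parts by the rule above for as long as possible. Of any two final parts, one contains no heavy variable of the other. Lemma 1 gives $|a_C^\top Ya_{C'}|\le\|a_C\|_Y\|a_{C'}\|_Y/(2r)$. There are at most $r$ parts, so
$$\|a\|_Y^2\ge\sum_C\|a_C\|_Y^2-\frac1{2r}\Big(\sum_C\|a_C\|_Y\Big)^2\ge\frac12\sum_C\|a_C\|_Y^2.\qquad∎$$

### 2.4. Solving the relaxation

Call $(Y,Z)$ *admissible* if $Y_{00}=1$, (3a) holds, and (3b)–(3c) hold whenever $T$ and $T'$ are clusters of $(Y,Z)$. Every feasible point of $\mathrm{lift}_r$ is admissible. The guarantees of §4 hold for all admissible points, so only the constraints on clusters have to be separated.

**Theorem 1.** *Let $M\ge1$ and $0<\eta<1$. An admissible point with*
$$f(Y)\le\eta+\min\{\|y-X\beta\|^2:\ \|\beta\|_0\le k,\ \|\beta\|\le M\}\tag{5}$$
*can be computed with a number of arithmetic operations bounded by a fixed polynomial in $n$, $p$, $K$ and $\log\big(M(2+\|X\|+\|y\|)/\eta\big)$.*

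*Proof.* We run the ellipsoid method [10] in the affine space $Y_{00}=1$, which has dimension $O(p^3)$. Let $\mathcal Q$ be the set of feasible points of $\mathrm{lift}_r$ with $\operatorname{tr}Y\le M^2+p+1$. It is bounded, since $0\preceq Z_j\preceq kY$.

At a query point, first check the trace bound and (3a). Then list the clusters in order of size. There are at most $pK$ of them, and each set of heavy variables is found by $p$ semidefiniteness tests. Finally, check (3b) and (3c) on the clusters. A failed test yields a violated linear inequality that is valid for $\mathcal Q$. If no test fails, the point is admissible. We record it and cut with the linear objective $f$.

For the volume bound, consider $Y=I$ and $Z_j=\frac32e_je_j^\top+\frac1{4p}I$. At this point $kY-Z(P)\succeq I/4$. The quadratic form of (3b) is at least $\|u\|^2/(4p)+\|a\|^2/3$, and that of (3c) is at least $(\|a\|^2+\|a'\|^2)/(4p)$. So $\mathcal Q$ contains a ball of radius $(kp)^{-O(1)}$.

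Shrink this ball toward the point of $\mathcal Q$ given by the minimizer in (5). We obtain a ball in $\mathcal Q$ on which (5) holds, and the logarithm of its inverse radius is bounded by a polynomial in the stated quantities. No cut removes any part of this ball before a point satisfying (5) is recorded. The usual volume argument therefore bounds the number of iterations, and we return the best recorded point. ∎

The number $M$ affects only the running time, and only logarithmically. It plays no role in the strength of the relaxation.

## 3. Decomposition into blocks of bounded overlap

A *$(d,D)$-splitting* of a matrix $R$ with $p$ columns is an identity
$$R=R_0+\sum_{T\in\mathcal T}R_T$$
with the following properties:

- $\operatorname{rank}R_0\le d$;
- $\mathcal T$ is a family of nonempty subsets of $P$ of size at most $r$, and the rows of $R_T$ lie in $\mathbb R^T$;
- each variable belongs to at most $D$ members of $\mathcal T$.

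The *cost* of the splitting at $Y$ is $\|R_0\|_Y^2+\sum_T\|R_T\|_Y^2$. A cost comparable to $\|R\|_Y^2$ means that the blocks do not cancel one another at $Y$. This property will take the place of a restricted eigenvalue condition.

**Theorem 2.** *Let $R^\top R\in\mathcal W(r,h,\kappa)$, $d=h(5rk)^r$ and $D=(4r^5k)^{r-1}$. There is a probability distribution on finitely many $(d,D)$-splittings of $R$ whose mean cost at $Y$ is at most $4\kappa\|R\|_Y^2$, simultaneously for all $(Y,Z)\in\mathcal K_r(k)$.*

*Proof.* Let $F=A+L$ be as in the definition of $\mathcal W(r,h,\kappa)$.

*Step 1: a splitting of $F$ for one point.* Fix $(Y,Z)\in\mathcal K_r(k)$. Starting from $H_0=\emptyset$, define
$$V_\ell=\operatorname{rowspace}(L)+\mathbb R^{H_\ell},\qquad H_{\ell+1}=H_\ell\cup\Gamma_{1/(4r)}(V_\ell).$$
By Lemma 1, $h+|H_{\ell+1}|\le5rk(h+|H_\ell|)$. Hence $\dim V_r\le d$.

Consider a row $v$ of $F$. The corresponding row of $A$ has at most $r$ nonzeros, so it vanishes on one of the $r+1$ disjoint layers $H_{\ell+1}\setminus H_\ell$, $0\le\ell\le r$. For such an $\ell$, let $a$ be the part of that row of $A$ outside $H_\ell$. Then $v=u+a$ with $u\in V_\ell$, and the support of $a$ avoids $\Gamma_{1/(4r)}(V_\ell)$. Partition this support into clusters. Lemmas 1 and 2 give
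$$\|u\|_Y^2+\sum_C\|a_C\|_Y^2\le2\big(\|u\|_Y^2+\|a\|_Y^2\big)\le4\|v\|_Y^2.$$

Place $u$ in the corresponding row of $F_0$, and $a_C$ in the corresponding row of $F_C$. All rows of $F_0$ lie in $V_r$. By Lemma 2, this is a $(d,D)$-splitting of $F$, and its cost at $Y$ is at most $4\|F\|_Y^2$.

*Step 2: one distribution for all points.* A splitting from Step 1 is determined by an assignment of the nonzero entries of $A$ to blocks. So only finitely many arise, say $\mathcal S_1,\dots,\mathcal S_N$. The linear map
$$(Y,Z)\mapsto\big(\operatorname{cost}_Y(\mathcal S_i)-4\|F\|_Y^2\big)_{i=1}^N$$
sends $\mathcal K_r(k)$ to a convex set, which by Step 1 misses the open positive orthant. A separating hyperplane gives weights $\lambda_i\ge0$, summing to one, with $\sum_i\lambda_i\operatorname{cost}_Y(\mathcal S_i)\le4\|F\|_Y^2$ on all of $\mathcal K_r(k)$.

*Step 3: from $F$ to $R$.* Since $R^\top R\preceq\kappa F^\top F$, we can write $R=\Theta F$ with $\|\Theta\|^2\le\kappa$. Multiplying each block on the left by $\Theta$ gives a splitting of $R$, and multiplies the cost by at most $\kappa$. Finally, $\|F\|_Y^2\le\|R\|_Y^2$. ∎

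The distribution depends on neither the noise nor the solution of the relaxation. This is what permits the union bounds below.

## 4. Statistical guarantees

From now on $y=X\beta^*+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $\beta^*$ is a fixed vector with support $S$ of size at most $k$.

### 4.1. Centering at the true coefficients

Define the linear map $\Phi(s,b)=(s,b-s\beta^*)$ on $\mathbb R\times\mathbb R^p$. For an admissible point $(Y,Z)$, put
$$Y'=\Phi Y\Phi^\top,\qquad Z'_j=2\Phi Z_j\Phi^\top+\mathbf 1_{\{j\in S\}}Y',\qquad\Delta=\beta-\beta^*.$$
The first column of $Y'$ is $(1,\Delta)$. Also $\Phi^\top a=a$ for $a\in\mathbb R^{P\setminus S}$. Expanding the objective gives
$$f(Y)-\|\varepsilon\|^2=\|X\|_{Y'}^2-2\varepsilon^\top X\Delta.\tag{6}$$
Since $Y'\succeq0$ and $Y'_{00}=1$, we have $\|R\Delta\|\le\|R\|_{Y'}$ for every matrix $R$ with $p$ columns.

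**Lemma 3.** *$(Y',Z')\in\mathcal K_r(3k)$.*

*Proof.* Constraint (3a) with budget $3k$ is immediate. If $T$ meets $S$, then $Z'(T)\succeq Y'$, and (3b) follows from the Cauchy–Schwarz inequality. Otherwise, partition $T$ into clusters of $(Y,Z)$ as in Lemma 2. For $a\in\mathbb R^T$,
$$|u^\top Y'a|=|(\Phi^\top u)^\top Ya|\le\sum_C\|\Phi^\top u\|_{Z(C)}\|a_C\|_Y\le\sqrt2\,\|\Phi^\top u\|_{Z(T)}\|a\|_Y.$$
The right side equals $\|u\|_{Z'(T)}\|a\|_{Y'}$. ∎

We therefore apply Theorem 2 with budget $3k$. The resulting splittings satisfy
$$\operatorname{rank}R_0\le hK,\qquad3kD\le K/r,\qquad|\mathcal T|\le p^r.\tag{7}$$
Let $\Pi_0$ and $\Pi_T$ be the orthogonal projections onto the column spaces of $R_0$ and $R_T$. Each $\Pi_T$ has rank at most $r$.

**Lemma 4.** *Suppose that each of these splittings is declared good on some event of probability at least $1-\delta/2$. Then, with probability at least $1-\delta$, every $(Y',Z')\in\mathcal K_r(3k)$ has a good splitting whose cost at $Y'$ is at most $8\kappa\|R\|_{Y'}^2$.*

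*Proof.* By Markov's inequality, with probability at least $1-\delta$ the good splittings have total weight more than $1/2$. Costs are nonnegative and have mean at most $4\kappa\|R\|_{Y'}^2$. So the cheapest good splitting costs at most twice that. ∎

### 4.2. Fixed design

**Lemma 5.** *Let $R^\top R\in\mathcal W(r,h,\kappa)$ and $\xi\sim N(0,\tau^2I)$. With probability at least $1-\delta$, every admissible point satisfies*
$$(\xi^\top R\Delta)^2\le c\kappa\tau^2K\Lambda\,\|R\|_{Y'}^2.$$

*Proof.* Call a splitting good if $\|\Pi_0\xi\|^2\le c\tau^2K\Lambda$ and $\|\Pi_T\xi\|^2\le c\tau^2r\Lambda$ for all $T\in\mathcal T$. By (G), (7) and a union bound, each splitting is good with probability at least $1-\delta/2$.

Take the splitting supplied by Lemma 4, and put $z'_j=(Z'_j)_{00}$. Constraint (3b) with $u=e_0$ gives $\|R_T\Delta\|^2\le z'(T)\|R_T\|_{Y'}^2$. Also $\sum_Tz'(T)\le3kD\le K/r$. By the Cauchy–Schwarz inequality,
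$$(\xi^\top R\Delta)^2\le\Big(\|\Pi_0\xi\|^2+\sum_Tz'(T)\|\Pi_T\xi\|^2\Big)\Big(\|R_0\|_{Y'}^2+\sum_T\|R_T\|_{Y'}^2\Big).$$
The first factor is at most $c\tau^2K\Lambda$, and the second is at most $8\kappa\|R\|_{Y'}^2$. ∎

**Theorem 3.** *Let $X^\top X\in\mathcal W(r,h,\kappa)$. With probability at least $1-\delta$, every admissible point satisfies*
$$\|X(\beta-\beta^*)\|^2\le2\big(f(Y)-\|\varepsilon\|^2\big)+c\kappa\sigma^2K\Lambda.$$
*In particular, the value of $\mathrm{lift}_r$ is at least $\nu^*-c\kappa\sigma^2K\Lambda$.*

*Proof.* Lemma 5 gives $2\varepsilon^\top X\Delta\le\frac12\|X\|_{Y'}^2+c\kappa\sigma^2K\Lambda$. Substitute this into (6), and use $\|X\Delta\|\le\|X\|_{Y'}$. The last claim follows from $\nu^*\le\|\varepsilon\|^2$. ∎

**Remark 1.** The estimator is generally dense, and this is unavoidable unless P = NP. Take an instance of one-in-three satisfiability [18] with $k$ variables, and introduce one coefficient per literal. Write an equation saying that the two literals of each variable sum to one, and an equation saying that the literals of each clause sum to one. The rows have at most three nonzeros. A satisfying assignment gives a $k$-sparse exact solution, and any $k$-sparse vector with residual norm below $1/10$ yields a satisfying assignment.

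### 4.3. Random design with unknown covariance

Now let the rows of $X$ be independent $N(0,\Sigma)$ vectors. When $n\ll p$, the matrix $X^\top X$ need not inherit the structure of $\Sigma$. Constraint (3c) ensures that $X^\top X/n$ nevertheless approximates $\Sigma$ on every admissible point.

**Theorem 4.** *Let $\Sigma\in\mathcal W(r,h,\kappa)$ and $n\ge c\kappa^2K^2\Lambda$. With probability at least $1-\delta$, every admissible point satisfies*
$$n\|\beta-\beta^*\|_\Sigma^2\le4\big(f(Y)-\|\varepsilon\|^2\big)+c\kappa\sigma^2K\Lambda.$$
*Consequently the value of $\mathrm{lift}_r$ is at least $\nu^*-c\kappa\sigma^2K\Lambda$. If $\|\beta^*\|\le M$, the point computed in Theorem 1 satisfies*
$$\|\beta-\beta^*\|_\Sigma^2\le\frac{c\kappa\sigma^2K\Lambda+4\eta}{n}.$$

Since $K\le n$, the running time in Theorem 1 is here a fixed polynomial in $n$, $p$ and the logarithmic precision term, for every $r$.

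*Proof.* Write $X=GR$, with $R=\Sigma^{1/2}$ and $G$ standard Gaussian. Put $\Xi=G^\top G/n-I$. The main task is to show that, with probability at least $1-\delta$, all admissible points satisfy
$$\Big|\tfrac1n\|X\|_{Y'}^2-\|R\|_{Y'}^2\Big|=|\operatorname{tr}(\Xi RY'R^\top)|\le\tfrac12\|R\|_{Y'}^2.\tag{8}$$

*Good splittings.* Let $\gamma=c\sqrt{r\Lambda/n}$ and $\gamma_0=c\sqrt{K\Lambda/n}$. Call a splitting good if, for all $T,T'\in\mathcal T$,
$$\|\Pi_T\Xi\Pi_{T'}\|\le\gamma,\qquad\|\Pi_0\Xi\Pi_T\|\le\gamma_0,\qquad\|\Pi_0\Xi\Pi_0\|\le\gamma_0.$$
For each pair of blocks, apply (G) to the restriction of $G$ to the sum of their column spaces. This space has dimension at most $2r$ in the first case and at most $hK+r$ in the others. A union bound over at most $(p^r+1)^2$ pairs shows that each splitting is good with probability at least $1-\delta/2$. Fix an admissible point, and take the splitting supplied by Lemma 4.

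*Refining the splitting.* For each $T\in\mathcal T$ disjoint from $S$, partition $T$ into clusters of the original point $(Y,Z)$ by Lemma 2, and split the columns of $R_T$ accordingly. Leave the other blocks unchanged. This gives $R=\sum_\alpha E_\alpha$ with $E_0=R_0$. The matrices $Y$ and $Y'$ agree on $\mathbb R^{P\setminus S}$, so (4) yields
$$J:=\sum_\alpha\|E_\alpha\|_{Y'}^2\le16\kappa\|R\|_{Y'}^2.$$

Set $\Omega_\alpha=Y'$ for an unchanged block, and $\Omega_\alpha=\Phi Z(C)\Phi^\top$ for a piece that comes from a cluster $C$. At most $kD$ members of $\mathcal T$ meet $S$, and each variable lies in at most $D$ of the new pieces. Hence
$$\sum_{\alpha\ne0}\Omega_\alpha\preceq2kD\,Y'\preceq(K/r)\,Y'.\tag{9}$$

If $a$ and $a'$ lie in the row spaces of $E_\alpha$ and $E_{\alpha'}$, then
$$|a^\top Y'a'|\le\|a\|_{\Omega_{\alpha'}}\|a'\|_{\Omega_\alpha}.\tag{10}$$
For two unchanged blocks, this is the Cauchy–Schwarz inequality. For an unchanged block and a cluster piece, it is (3b) for $(Y,Z)$. For two cluster pieces, it is (3c).

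*Summing the terms.* Let $\Pi_\alpha$ be the projection belonging to the block from which $E_\alpha$ comes, so that $\Pi_\alpha E_\alpha=E_\alpha$. Take a singular value decomposition $\Pi_{\alpha'}\Xi\Pi_\alpha=\sum_is_iw'_iw_i^\top$. By (10) and the Cauchy–Schwarz inequality,
$$|\operatorname{tr}(\Xi E_\alpha Y'E_{\alpha'}^\top)|=\Big|\sum_is_i(E_\alpha^\top w_i)^\top Y'(E_{\alpha'}^\top w'_i)\Big|\le\|\Pi_{\alpha'}\Xi\Pi_\alpha\|\,\|E_\alpha\|_{\Omega_{\alpha'}}\|E_{\alpha'}\|_{\Omega_\alpha}.$$

By (9), the terms with $\alpha,\alpha'\ne0$ contribute at most
$$\gamma\sum_{\alpha,\alpha'\ne0}\|E_\alpha\|_{\Omega_{\alpha'}}^2\le\gamma(K/r)J.$$
The remaining terms contribute at most
$$\gamma_0\Big(\|E_0\|_{Y'}^2+2\sum_{\alpha\ne0}\|E_0\|_{\Omega_\alpha}\|E_\alpha\|_{Y'}\Big)\le\gamma_0(1+\sqrt K)J.$$
The total is at most $c\kappa K\sqrt{\Lambda/n}\,\|R\|_{Y'}^2$. This proves (8) when the constant in the sample size is large enough.

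*The noise.* We have $\varepsilon^\top X\Delta=\xi^\top R\Delta$ with $\xi=G^\top\varepsilon$. Conditionally on $\varepsilon$, the vector $\xi$ is $N(0,\|\varepsilon\|^2I)$. By (G), $\|\varepsilon\|^2\le4n\sigma^2$ with probability at least $1-\delta$. Lemma 5 then gives, outside a further event of probability $\delta$,
$$2\varepsilon^\top X\Delta\le\tfrac n4\|R\|_{Y'}^2+c\kappa\sigma^2K\Lambda.$$

Combining this with (6) and (8), we obtain
$$f(Y)-\|\varepsilon\|^2\ge\tfrac n4\|R\|_{Y'}^2-c\kappa\sigma^2K\Lambda\ge\tfrac n4\|\Delta\|_\Sigma^2-c\kappa\sigma^2K\Lambda.$$
Replacing $\delta$ by $\delta/3$ proves the first claim. The other two follow from $\nu^*\le\|\varepsilon\|^2$ and from (5). ∎

## 5. The exponent of $k$

In this section $X$ is a fixed design with at most $r$ nonzeros per row. By Theorem 3, the relative gap of $\mathrm{lift}_r$ is small once $n\gg K\log p$. We show that higher levels reduce the exponent of $k$ by a factor of order $\log r$, and by no more.

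### 5.1. Upper bound

Let $r\ge2$, and let $m$ be the least integer with $m\ln m\ge r$. Thus $m=O(r/\log r)$. Put $t=r(m+1)$.

**Theorem 5.** *Let $0<\eta<1$ and $n\ge c(25tk/\eta)^{2m+1}\log(ep/\delta)$. With probability at least $1-\delta$, the value of $\mathrm{lift}_t$ is at least $(1-\eta)\nu^*$.*

*Proof.* Take a feasible point of $\mathrm{lift}_t$, and center it to obtain $(Y',Z')\in\mathcal K_t(3k)$. Put $\theta=\eta/(8t)$ and $q=25tk/\eta$. Using the heavy variables of $(Y',Z')$, define
$$H_0=\emptyset,\qquad V_\ell=\mathbb R^{\{0\}\cup H_\ell},\qquad H_{\ell+1}=H_\ell\cup\Gamma_\theta(V_\ell).$$
Lemma 1 gives $|H_\ell|+1\le q^\ell$.

Since $\sum_{\ell=1}^m m/\ell>r$, each row of $X$ has at most $m/\ell$ nonzeros in some layer $H_\ell\setminus H_{\ell-1}$ with $1\le\ell\le m$. Group the rows by the first such $\ell$ and by their support $U$ in that layer. For each $\ell$ there are at most $(q^\ell)^{m/\ell}=q^m$ groups.

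For a group $I$ with layer $\ell$, take the columns of $X$ indexed by $H_\ell$ and set their entries outside $I$ to zero. Let $\mathcal E\subseteq\mathbb R^n$ be the span of these vectors over all groups. Then $\dim\mathcal E\le mq^{2m}$. We claim that
$$\operatorname{dist}(X\Delta,\mathcal E)^2\le\tfrac\eta4\|X\|_{Y'}^2.\tag{11}$$

Fix a group $I$ with data $(\ell,U)$, and let $X_I$ be the submatrix formed by its rows. Let the columns of $E$ be a basis for the span of the columns of $X_I$ indexed by $U$. Let $\Pi$ project onto the orthogonal complement of this span. For every vector $v$ indexed by $I$,
$$\|\Pi v\|^2=\frac{\det\big([E\ v]^\top[E\ v]\big)}{\det(E^\top E)}.$$
By the Cauchy–Binet formula, the numerator is a sum of squared maximal minors of $[E\ v]$. Each minor is a linear form in $v$ that has at most $m+1$ nonzero coefficients and vanishes on the columns of $E$. Hence $\Pi=\sum_iw_iw_i^\top$ with $\|w_i\|_0\le m+1$ and $w_i^\top E=0$.

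The vector $X_I^\top w_i$ has at most $t$ nonzeros and vanishes on $H_\ell\setminus H_{\ell-1}$. So it equals $u_i+a_i$, with $u_i\in V_{\ell-1}$ and $a_i$ supported outside $H_\ell$. Apply Lemma 1 first to $e_0\in V_{\ell-1}$ and then to $u_i$:
$$(a_i^\top\Delta)^2\le\theta t\,\|a_i\|_{Y'}^2\le\tfrac\eta4\|X_I^\top w_i\|_{Y'}^2.$$
Summing over $i$ gives $\|\Pi X_I\Delta_{P\setminus H_\ell}\|^2\le\frac\eta4\|X_I\|_{Y'}^2$. The vector $X_I\Delta-\Pi X_I\Delta_{P\setminus H_\ell}$, extended by zeros, lies in $\mathcal E$. Summing over the groups proves (11).

The space $\mathcal E$ is determined by $H_1,\dots,H_m$, for which there are at most $(p+1)^{mq^m}$ choices. By (G) and a union bound, with probability at least $1-\delta$ all these spaces satisfy
$$\|\Pi_{\mathcal E}\varepsilon\|^2\le c\sigma^2mq^{2m}\log(ep/\delta)\le\tfrac\eta4\|\varepsilon\|^2,$$
where $\Pi_{\mathcal E}$ projects onto $\mathcal E$. Together with (11), this gives $|\varepsilon^\top X\Delta|\le\sqrt\eta\,\|\varepsilon\|\,\|X\|_{Y'}$. By (6), $f(Y)\ge(1-\eta)\|\varepsilon\|^2\ge(1-\eta)\nu^*$. ∎

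### 5.2. Lower bound for sum-of-squares

The level-$d$ sum-of-squares relaxation of (1) minimizes $\mathbb E\|y-X\beta\|^2$ over linear functionals $\mathbb E$ on the polynomials in $(z,\beta)$ of degree at most $2d+1$. The constraints are:

- $\mathbb E1=1$;
- $\mathbb E\varphi^2\ge0$ and $\mathbb E[(k-z(P))\varphi^2]\ge0$ whenever $\deg\varphi\le d$;
- $\mathbb E$ vanishes on multiples of $z_j^2-z_j$ and of $(1-z_j)\beta_j$.

This relaxation is at least as strong as $\mathrm{lift}_{d-1}$. To see this, let $v=(1,\beta)$, $Y=\mathbb E[vv^\top]$ and $Z_j=\mathbb E[z_jvv^\top]$, so that (3a) holds. Put $\chi_T=1-\prod_{j\in T}(1-z_j)$. Modulo the equations, $\chi_T$ is idempotent, $z(T)-\chi_T$ is the square of a polynomial of degree at most $|T|$, and $a^\top\beta=\chi_Ta^\top\beta$ for $a\in\mathbb R^T$. The Cauchy–Schwarz inequality applied to $(\chi_Tu^\top v)(a^\top\beta)$ gives (3b). Applied to $(\chi_{T'}a^\top\beta)(\chi_Ta'^\top\beta)$, it gives (3c).

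**Theorem 6.** *Let $r\ge3$, and let $k$ be sufficiently large in terms of $r$. There is a 0–1 matrix $X$ with at most $r$ ones per row, $n\ge k^{r/(40\log_2r)}$ rows and $p\le rn$ columns, such that the sum-of-squares relaxation of level $\lfloor k^{1/4}\rfloor$ has value zero for every $y$.*

*Proof.* In this proof, let $m$ be the largest power of two with $1+m\log_2m\le r$. Then $m\ge r/(4\log_2r)$. Put
$$q=\lfloor\sqrt k\rfloor,\qquad d=\lfloor k^{1/4}\rfloor,\qquad t=2d+1,\qquad n=\Big\lfloor\tfrac12\big(q/(4t)\big)^{m/2}\Big\rfloor.$$
For large $k$, we have $n\ge k^{m/10}$ and
$$qm+4d(q+1)+d<k.\tag{12}$$

*Step 1: the rows.* We choose $n$ points of $\{1,\dots,q\}^m$ with the following property. In every nonempty set of at most $t$ of the points, some coordinate takes some value exactly once.

Independent uniform points have this property with positive probability. If a given coordinate fails for a given set of $s\ge2$ points, then at least $s/2$ of them repeat an earlier value. This has probability at most $2^s(s/q)^{s/2}\le(4t/q)^{s/2}$. The total failure probability is thus at most $\sum_{s\ge2}n^s(4t/q)^{sm/2}\le1/2$. The chosen points are distinct, and they index the rows of $X$.

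*Step 2: the columns.* Build a rooted tree whose nodes are labeled by subsets of $\{1,\dots,m\}$. The root carries the whole set. Recursively, join a dyadic interval of size $2s$ to each of its two halves by a path of $s$ edges, deleting one element along each edge. The tree has $1+m\log_2m\le r$ nodes, each with at most two children. Its leaves are the singletons.

For each node, partition the rows according to their coordinates in its label. The indicator vectors of all these classes are the columns of $X$. Each row has one nonzero per node, so $p\le rn$. The root contributes an identity matrix. The leaves contribute a set $H$ of at most $qm$ columns.

Each column of a non-root node is the sum of at most $q$ columns of the parent node. Let $\Psi$ be the matrix whose columns are the resulting vectors in $\ker X$. They span $\ker X$, since modulo them every vector can be moved onto the root columns. The matrix $\Psi$ has at most $q+1$ nonzeros per column and at most three per row.

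For $W\subseteq P\setminus H$ with $|W|\le t$, define
$$\mathcal A_W=\{\beta:X\beta=y,\ \beta_W=0\},\qquad\mathcal N_W=\{\beta:X\beta=0,\ \beta_W=0\}.$$
Each $\mathcal A_W$ is nonempty. Indeed, suppose that $X^\top w$ is supported on $W$. The root columns show that $\|w\|_0\le t$. The leaf columns and Step 1 then force $w=0$. So the columns outside $W$ span $\mathbb R^n$.

*Step 3: a positivity claim.* Let $\mathcal V$ be the set of pairs $(z,\beta)$ in which $z\in\{0,1\}^p$ vanishes exactly on such a set $W$, and $\beta\in\mathcal A_W$. We claim that if
$$\omega=\sum_i\varphi_i^2+(k-z(P))\sum_i\psi_i^2$$
vanishes on $\mathcal V$, where all $\varphi_i,\psi_i$ have degree at most $d$, then all $\varphi_i,\psi_i$ vanish on $\mathcal V$.

Set $z_j=1$ for $j\in H$, and reduce using $z_j^2=z_j$. A polynomial $\varphi$ of degree at most $t$ then takes the form
$$\varphi=\sum_{|W|\le t}\varphi_W(\beta)\prod_{j\in W}(1-z_j).$$
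Since $\mathcal A_W\subseteq\mathcal A_{W'}$ for $W'\subseteq W$, induction on $|W|$ shows that $\varphi$ vanishes on $\mathcal V$ if and only if each $\varphi_W$ vanishes on $\mathcal A_W$.

Suppose the claim fails. Replace each coefficient of each $\varphi_i,\psi_i$ by a polynomial of least degree with the same restriction to $\mathcal A_W$, using zero when the restriction vanishes. Let $s\le d$ be the largest degree of a nonzero coefficient. Let $\bar\varphi_i,\bar\psi_i$ be obtained by keeping only the terms of degree $s$ in $\beta$.

If a coefficient has degree $s$, its leading part cannot vanish identically on $\mathcal N_W$. Otherwise its restriction to $\mathcal A_W$ would have a representative of lower degree. So one of the polynomials $\bar\varphi_i,\bar\psi_i$, call it $\bar\varphi$, has a coefficient $\bar\varphi_W$ that is not identically zero on $\mathcal N_W$, with $|W|\le d$.

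Each coefficient $\omega_{W'}$ has degree at most $2s$ and vanishes on $\mathcal A_{W'}$. Its part of degree $2s$ therefore vanishes on $\mathcal N_{W'}$. These parts are the coefficients of $\sum_i\bar\varphi_i^2+(k-z(P))\sum_i\bar\psi_i^2$. Hence this expression is zero whenever $\beta\in\ker X$ and $z\in\{0,1\}^p$ equals one on $H\cup\operatorname{supp}\beta$. If also $z(P)<k$, all its terms are nonnegative, so
$$\bar\varphi(z,\beta)=0.\tag{13}$$

We now find a point that violates (13). Parametrize $\mathcal N_W$ by $\beta=\Psi\lambda$. The equations $\beta_W=0$ involve at most $3d$ coordinates of $\lambda$, and the other coordinates are free. Fix the former so that $\bar\varphi_W(\Psi\lambda)$ is a nonzero polynomial in the free coordinates. It has degree at most $d$, so it is nonzero at a point where at most $d$ of them are nonzero. This gives $\beta\in\mathcal N_W$ with $\bar\varphi_W(\beta)\ne0$ and $\|\beta\|_0\le4d(q+1)$.

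Set $z_j=1$ on $H\cup\operatorname{supp}\beta$, a set disjoint from $W$. Then $\bar\varphi(\cdot,\beta)$ is a nonzero multilinear polynomial of degree at most $d$ in the remaining $z_j$. It is nonzero at the indicator vector of one of its minimal monomials. By (12), the resulting $z$ has $z(P)<k$. This contradicts (13) and proves the claim.

*Step 4: the functional.* Regard polynomials as functions on $\mathcal V$, and fix a norm on the finite-dimensional space of those of degree at most $d$. The set
$$\{\varphi^2,\ (k-z(P))\varphi^2:\ \|\varphi\|=1\}$$
is compact, and by Step 3 its convex hull does not contain zero. So some linear functional $\mathbb E$ is strictly positive on it. Scale $\mathbb E$ so that $\mathbb E1=1$. All multiples of the equality constraints vanish on $\mathcal V$, and so does $\|y-X\beta\|^2$. Thus $\mathbb E$ is feasible and has value zero. ∎

**Remark 2.** For large $r$, this design has $n\gg k\log p$. If $y=\varepsilon$, a union bound over supports gives $\nu^*=(1-o(1))n\sigma^2$ with high probability, so the gap is 100%. Together, Theorems 5 and 6 place the worst-case threshold for a small gap at $n=k^{\Theta(r/\log r)}\log p$.

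**Remark 3.** The lower bound carries over to random designs. Let $A$ be the matrix of Theorem 6, with $N$ rows, and let $\Sigma=A^\top A$. With $n<N$ observations we have $X=GA$, where $G$ is an $n\times N$ standard Gaussian matrix. Every solution $v$ of $Gv=y$ gives a point of value zero with $A\,\mathbb E\beta=v$. The prediction error is therefore unbounded over the optimal solutions, even when $\sigma=0$. So the exponent of $k$ in the sample size of Theorem 4 cannot be $o(r/\log r)$.

## 6. Conclusions

Once they are lifted to matrix inequalities, the rank-one inequalities of [1] give a polynomial-time estimator for every covariance of bounded factor width and for its low-rank perturbations. The sample size is polynomial in $k$ and $h$, logarithmic in $p$, and independent of the condition number.

Three limitations remain. The exponent $\Theta(r/\log r)$ is established only for the relative gap on fixed designs; for the sample size in Theorem 4, the best exponent lies between order $r/\log r$ and $2r$. The lower bound concerns the sum-of-squares hierarchy for the indicator formulation, and does not exclude other algorithms. Finally, Theorem 1 rests on the ellipsoid method, and we have not tested whether separating cluster inequalities is effective in practice.
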